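# Environment Design without Convexity via Active Indirect Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

An interested party who can make limited changes to an agent's environment, but cannot ask for the agent's preferences, must find the right change by experiment. Existing guarantees of fast convergence require the set of teachable reward functions to be convex, as it is for one target policy under convex constraints on incentives. We remove this requirement. Consider a Markov Decision Process with $m$ state-action pairs and a fixed discount factor, any objective, and any set of admissible incentives that is closed under scaling down. We show that $O(m\log(m/\epsilon))$ admissible experiments suffice to do as well as a party who knows the agent's reward and keeps a margin of $\epsilon$. This is optimal up to a factor of $\log m$. We then allow changes to transitions and available actions. The worst case is governed by the number $c$ of connected components of the admissible set and the rank $k$ of the changes to transitions. For fixed $k$ the number of rounds is $c\,\epsilon^{-k/2}$, up to factors polynomial in $m$, the horizon and $\log(1/\epsilon)$.

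## Introduction

A transit authority would like commuters to avoid a crowded line. A clinic would like patients to keep their appointments. Each can offer small inducements or rearrange some of the options, and each can watch what happens next. Neither knows what the people involved value, and neither may exceed its usual powers in order to find out.

Zhang and Parkes (2008a) posed this as *environment design* and proposed to solve it by *active indirect elicitation*. The interested party guesses a reward function, makes a change that would work if the guess were right, and uses the agent's response to rule out other guesses. For inducing one given policy with budgeted payments, they showed that guessing the centroid of the remaining rewards takes a number of rounds logarithmic in the precision.

That argument needs the centroid to be teachable, so it assumes that the teachable rewards form a convex set. The assumption can fail when the interested party would accept several policies or wants the most valuable one. It can fail when payments may be placed in only a few states, and when transitions can be changed. In these cases the available bound is exponential in the number of states. Whether environment design is feasible in general, and how its different levers compare, was left open.

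We answer both questions in terms of the number of rounds. Let $H$ be the effective horizon and $L=\log(2mH/\epsilon)$.

- With incentives alone, $O(mL+m\min\{m,HL\})$ rounds suffice for **every objective** and every admissible set closed under scaling down (Theorem 1). The agent need only plan approximately.
- With arbitrary levers, an admissible set with $c$ components and transition rank $k$ can be handled in $c\cdot\mathrm{poly}(m,L)\cdot O(k^2H^3/\epsilon)^{k/2}$ rounds (Theorem 2). In particular, every connected set of incentives takes polynomially many.
- The first bound is nearly tight at a fixed discount factor, and the factor $c\,\epsilon^{-k/2}$ in the second is necessary (Theorems 3 and 4).

Our method does not identify the reward, which admissible experiments may be unable to do. It keeps track of the actions the agent has been seen to use. Connectedness lets us measure what those actions are worth to the agent. For each other action, one well-chosen offer of incentives either reveals a new action or shows that no admissible offer makes this one a significant improvement. Sweeping through the actions in this way performs value iteration for all admissible offers at once.

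### Related work

The closest work is that of Zhang and Parkes (2008a) and its continuations. Zhang, Parkes, and Chen (2009) develop the case of a fixed target and consider partial targets and observations. Zhang, Chen, and Parkes (2009) give conditions for logarithmic convergence in a general framework. For *value-based* teaching, Zhang and Parkes (2008b) prove convergence without a logarithmic bound, and we know of no later polynomial bound. Theorem 1 provides one. The value-based problem is NP-hard even with known rewards (Zhang and Parkes 2008b; Ben-Porat et al. 2024), so our bounds concern interaction and not running time.

Rewards can be identified, up to equivalence, by an experimenter with unrestricted control of the environment (Amin and Singh 2016; Amin, Jiang, and Singh 2017) or with payments large enough to cancel them (Zhang et al. 2025). For restricted experimenters, Amin and Singh (2016) and Kleine Buening, Villin, and Dimitrakakis (2024) study the choice of informative environments. Ramponi et al. (2021) learn the best of a finite list of configurations.

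General methods for learning Stackelberg strategies work through the follower's best-response regions (Letchford, Conitzer, and Munagala 2009; Peng et al. 2019; Bacchiocchi et al. 2024), of which we may have exponentially many. Roth, Ullman, and Wu (2016) avoid this through concavity assumptions. Our benchmark is the robust Stackelberg value of Gan et al. (2023), with the margin measured action by action.

We borrow several tools. That behavior along a path determines an agent's gain is the envelope theorem (Milgrom and Segal 2002). We count measurements with a determinant argument familiar from linear bandits (Abbasi-Yadkori, Pál, and Szepesvári 2011). Growing a set of actions is a form of column generation. Lemma 3 is the approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975). Theorem 2 also uses the centroid cuts of Zhang and Parkes, in dimension $k$.

## The Model

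Let $S$ be a finite set of states and $Z$ a set of $m$ state-action pairs. When we write $z\in Z$, the letter $s$ denotes its state. A policy $\pi$ is stationary and deterministic, and we identify it with its set of pairs. The agent has an unknown reward $R\in[-1,1]^Z$. Rewards that depend only on the state are a special case. Fix $\gamma\in(0,1)$ and $\epsilon\in(0,1)$, and let $H=1/(1-\gamma)$.

**Definition 1.** A *design* $x$ consists of incentives $\Delta_x\in[-1,1]^Z$ and, for each $z$, a nonnegative row vector $P_x(z)\in\mathbb R^S$ whose entries sum to at most $\gamma$. This vector is the next-state distribution multiplied by the discount factor. The *admissible* designs form a nonempty compact set $X$. The *transition rank* of $X$ is the dimension $k$ of
$$E=\mathrm{span}\{P_x(z)-P_y(z): x,y\in X,\ z\in Z\}.$$

Incentives alone have rank $0$. Shifting probability among $k+1$ given destinations has rank at most $k$, even if it can be done separately at every pair. Removing an action can be represented, after rescaling, by a large fine.

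The value of $\pi$ under $x$ solves $V^\pi_x(s)=R(z)+\Delta_x(z)+P_x(z)V^\pi_x$ for $z\in\pi$, and is at most $2H$ in absolute value. Let $V_x$ be the optimal value. For $W\in\mathbb R^S$, define the *appeal* of $z$ as
$$A_x(z,W)=\Delta_x(z)+P_x(z)W-W(s).$$
If each entry of $W$ moves by at most $\alpha$, the appeal moves by at most $2\alpha$. It moves by at most $\alpha$ if all entries move in the same direction.

The *gap* of $z$ is $g_x(z)=-R(z)-A_x(z,V_x)\ge0$. Let $B_\epsilon(x)$ be the set of policies all of whose pairs have gap at most $\epsilon$.

**Assumption 1.** The interested party knows $X$. In every round it offers some $x\in X$ and observes the agent's policy.

**Assumption 2.** The reward $R$ does not change between rounds.

**Assumption 3.** The agent is an *$\eta$-planner*: its response $\pi$ to $x$ satisfies $V_x^\pi\ge V_x-\eta$ in every state.

Every response lies in $B_\eta(x)$. Ties may be broken adversarially, and differently in different rounds. Corollary 1 relaxes the myopia in Assumption 3, and Theorem 5 shows that observing the policy is essential.

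**Definition 2. Environment design with an arbitrary objective.** The interested party has a utility $U(x,\pi)$ that takes finitely many values. It must offer a design $x$ whose observed response $\pi$ satisfies
$$U(x,\pi)\ \ge\ \mathrm{OPT}_\epsilon:=\max_{y\in X}\ \min_{\sigma\in B_\epsilon(y)}U(y,\sigma).$$

The finite range only ensures that maxima exist. Our bounds do not depend on $U$, so a bounded objective can be rounded as finely as desired. If $U$ indicates that $\pi$ is a target policy, then $\mathrm{OPT}_\epsilon=1$ says that the target can be induced with slack greater than $\epsilon$. This is the problem of Zhang and Parkes (2008a). Other choices of $U$ give teaching at minimum cost, partial targets, and value-based teaching.

We use three standard facts (Puterman 1994; Ng, Harada, and Russell 1999).

**Lemma 1.** *Fix discounted transitions $P$ and a reward $q$.*

*(a) Changing each entry of $q$ by at most $\alpha$ changes each policy's value by at most $H\alpha$.*

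*(b) If $q(z)+P(z)W\le W(s)+\alpha$ for all $z$, with $\alpha\ge0$, then the optimal value is at most $W+H\alpha$.*

*(c) For $\Phi\in\mathbb R^S$, adding $P(z)\Phi-\Phi(s)$ to each $q(z)$ subtracts $\Phi$ from each policy's value.*

## The case with incentives alone

In this section the transitions $P$ are fixed and we identify $x$ with $\Delta_x$. We assume that $X$ is *star-shaped*: $tx\in X$ whenever $x\in X$ and $0\le t\le1$. Budgets, caps, sign constraints and limits on the number of subsidized states have this property. So do their unions and intersections.

Let $\pi_0$ be the first observed response to $x=0$, and put
$$\Phi=V_0^{\pi_0},\qquad r(z)=R(z)+P(z)\Phi-\Phi(s),\qquad W_x^\pi=V_x^\pi-\Phi,\qquad W_x=V_x-\Phi .$$
We call $W_x^\pi$ the agent's *gain*. By Lemma 1(c) it is the value of $\pi$ for the reward $r+x$. Hence $r=0$ on $\pi_0$, and
$$r(z)=-A_x(z,W_x^\pi)\ \ (z\in\pi),\qquad g_x(z)=-r(z)-A_x(z,W_x)\ \ (z\in Z).\tag{1}$$
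Measuring the gain of a response therefore tells us what all its actions are worth.

### Measuring the agent's gain

The envelope theorem expresses the gain as an integral over the offers $tx$. Evaluating that integral afresh for every $x$ would be expensive. Instead we bisect to find a short stretch of the segment that tells us something new about $R$, and we show that this can happen only $O(m)$ times.

**Lemma 2.** *Let $0<\delta\le1$ and $\theta=\delta/(9H\sqrt m)$. Let $N$ be the least power of two with $N\ge\theta^{-2}$, and suppose $\eta\le H/(4N^2)$. There is a procedure that, given $x\in X$ and an observed response $\pi$ to $x$, estimates $W_x^\pi$ within $\delta$ in every state. All its calls together use at most $5m\log_2N$ rounds.*

*Proof.* Let $\mu_s^\pi\in\mathbb R^Z$ be the discounted occupancy vector of $\pi$ from $s$, so that $V_x^\pi(s)=\langle\mu_s^\pi,R+x\rangle$ and $\|\mu^\pi_s\|_1\le H$.

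Across calls, the procedure keeps vectors $u_1,\dots,u_J$. For each it knows an interval of length at most $1$ containing $\langle u_j,R\rangle$. Put
$$\Lambda=I+\sum_ju_ju_j^\top,\qquad \|v\|_*=(v^\top\Lambda^{-1}v)^{1/2}.$$
We show below that $J$ never reaches $5m$.

Let $R'\in[-1,1]^Z$ be any vector consistent with the intervals. Then $(R-R')^\top\Lambda(R-R')\le4m+J\le9m$, so
$$|\langle v,R-R'\rangle|\le3\sqrt m\,\|v\|_*\quad\text{for every }v.$$
Let $v_s=\mu_s^\pi-\mu_s^{\pi_0}$, so that $W_x^\pi(s)=\langle v_s,R\rangle+\langle\mu_s^\pi,x\rangle$. If $\|v_s\|_*\le3H\theta$ for every $s$, the procedure substitutes $R'$ for $R$ and returns. The error is at most $9H\theta\sqrt m=\delta$.

Otherwise fix $s$ with $\|v_s\|_*>3H\theta$. Write $\mu(t)$ for the occupancy from $s$ of the observed response to $tx$, using $\pi_0$ at $t=0$ and $\pi$ at $t=1$. To an interval $[t,t']$ attach
$$w=\mu(t')-\mu(t),\qquad p=\langle w,x\rangle+H(t'-t).$$
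Both quantities are additive when an interval is split. On $[0,1]$ we have $p\le3H$, so $\|w\|_*\ge\theta p$. By the triangle inequality, an interval with this property has a half with this property. After $\log_2N$ offers at midpoints we obtain such an interval of length $1/N$.

Near-optimality at its endpoints gives $\langle w,R+tx\rangle\le\eta$ and $\langle w,R+t'x\rangle\ge-\eta$. These confine $\langle w,R\rangle$ to a known interval of length
$$\frac{\langle w,x\rangle}{N}+2\eta\ \le\ \frac pN-\frac H{2N^2}.$$
The length is nonnegative, so $p\ge H/(2N)$. Set $u=(N/p)w$. Then $\langle u,R\rangle$ lies in a known interval of length at most $1$, and
$$\|u\|_*\ge\theta N\ge\sqrt N,\qquad\|u\|_2\le4N^2 .$$
The procedure appends $u$ to its list and starts the call again.

Each new vector multiplies $\det\Lambda$ by $1+\|u\|_*^2>N$. If $J$ reached $5m$, we would have
$$N^{5m}<\det\Lambda\le(\operatorname{tr}\Lambda/m)^m\le(1+80N^4)^m,$$
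which is impossible because $N\ge81$. ∎

### Choosing the offers

Set $\delta=\epsilon/(100H^2)$ and $\kappa=9H\delta$. The algorithm maintains a set $D\supseteq\pi_0$ of *discovered* pairs, with an estimate $\hat r(z)$ for each. The operation $\mathrm{Absorb}(x,\pi)$ obtains an estimate $\widetilde W$ of $W_x^\pi$ from Lemma 2. It then adds each $z\in\pi\setminus D$ to $D$, with $\hat r(z)=-A_x(z,\widetilde W)$. By (1), $|\hat r-r|\le2\delta$ on $D$.

Let $W_x^D$ and $\widehat W_x^D$ be the optimal values when only pairs in $D$ may be used, for the rewards $r+x$ and $\hat r+x$ respectively. The second is known to the interested party, and Lemma 1(a) gives
$$\|\widehat W_x^D-W_x^D\|_\infty\le2H\delta.\tag{2}$$
For $z\in D$ let $\hat g_x(z)=-\hat r(z)-A_x(z,\widehat W_x^D)$. Let $\widehat B(x)$ be the set of policies in $D$ all of whose pairs have $\hat g_x\le\epsilon/2$. It is nonempty, since it contains a policy attaining $\widehat W^D_x$.

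**Algorithm 1** Active indirect elicitation for an arbitrary objective

1. Offer $0$ and observe $\pi_0$. Set $D=\pi_0$ and $\hat r=0$ on $D$.
2. *Sweep.* For each $z\in Z$ in turn, repeat the following while $z\notin D$:
   - Offer an $x\in X$ that maximizes $A_x(z,\widehat W_x^D)$, and observe $\pi$.
   - If $\pi\subseteq D$, move on to the next $z$. Otherwise run $\mathrm{Absorb}(x,\pi)$.
3. Repeat step 2 until a sweep leaves $D$ unchanged or $\lceil H\ln(4/\kappa)\rceil$ sweeps are done.
4. Offer an $x\in X$ that maximizes $\min_{\sigma\in\widehat B(x)}U(x,\sigma)$, and observe $\pi$.
5. If $\pi\subseteq D$, return $(x,\pi)$. Otherwise run $\mathrm{Absorb}(x,\pi)$ and go to step 4.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds whenever $\eta\le c_0\epsilon^4/(m^2H^{11})$. For every star-shaped set $X$ of incentives and every objective $U$, Algorithm 1 achieves $\mathrm{OPT}_\epsilon$ in*
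$$O\big(mL+m\min\{m,HL\}\big)$$
*rounds. Moreover, after step 3 and for all $y\in X$ simultaneously, $\widehat W^D_y$ is within $\epsilon$ of the optimal gain $W_y$, and any policy attaining $\widehat W^D_y$ is within $\epsilon$ of optimal for the agent.*

*Proof.* For small $c_0$, the hypothesis of Lemma 2 holds and $\eta\le\delta$.

*One offer tests an action against all designs.* Suppose the offer $x$ made for $z$ in step 2 receives a response $\pi\subseteq D$. Then $W_x-\eta\le W_x^\pi\le W_x^D\le W_x$. Since $g_x(z)\ge0$, equation (1) gives $r(z)+A_x(z,W_x^D)\le\eta$. By (2), the function that $x$ maximizes is uniformly within $4H\delta$ of $y\mapsto A_y(z,W_y^D)$. Therefore
$$r(z)+A_y(z,W_y^D)\le\eta+8H\delta\le\kappa\qquad\text{for every }y\in X.\tag{3}$$

*A sweep is a step of value iteration.* Let $D_j$ be the discovered set after sweep $j$, with $D_0=\pi_0$. We claim that for all $z\in Z$ and $y\in X$,
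$$r(z)+y(z)+P(z)W_y^{D_{j-1}}\le W_y^{D_j}(s)+\kappa.\tag{4}$$
Note that $W_y^D$ increases with $D$. If $z\in D_j$, then (4) follows from the Bellman inequality for $W_y^{D_j}$. Otherwise (3) held for some $D$ with $D_{j-1}\subseteq D\subseteq D_j$, and (4) follows from that.

Let $d_j=\sup_y\|W_y-W_y^{D_j}\|_\infty$, so $d_0\le4H$. Applying (4) to an optimal action at each state gives $d_j\le\gamma d_{j-1}+\kappa$. If sweep $j$ leaves $D$ unchanged, this yields $d_j\le H\kappa$. If $j\ge H\ln(4/\kappa)$, it yields $d_j\le4H\gamma^j+H\kappa\le2H\kappa$. Enlarging $D$ preserves these bounds. With (2), from the end of step 3 onward,
$$\|\widehat W_y^D-W_y\|_\infty\le2H\kappa+2H\delta\le20H^2\delta\qquad\text{for every }y\in X.$$
By Lemma 1(a), a policy attaining $\widehat W_y^D$ has gain at least $W_y-22H^2\delta$. This proves the last sentence of the theorem.

*The returned design is good.* On $D$ we now have $|\hat g_y-g_y|\le2\delta+40H^2\delta\le0.42\epsilon$. Thus $\widehat B(y)\subseteq B_\epsilon(y)$ for all $y$, and the maximum in step 4 is at least $\mathrm{OPT}_\epsilon$. A response $\pi\subseteq D$ to $x$ has $\hat g_x\le\eta+0.42\epsilon\le\epsilon/2$ on all its pairs. So $\pi\in\widehat B(x)$ and $U(x,\pi)\ge\mathrm{OPT}_\epsilon$.

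*Counting rounds.* There are $O(\min\{m,HL\})$ sweeps, and each has at most $m$ offers with a response inside $D$. At most $m$ offers in the whole run lead to Absorb, since each enlarges $D$. Lemma 2 uses $5m\log_2N=O(mL)$ further rounds. ∎

Apart from the maximizations in steps 2 and 4, which concern a fully known MDP, the algorithm needs only linear programming and linear algebra. For fixed $\gamma$ and state-action rewards, its $O(mL)$ rounds are of the same order as the centroid bound for a single target under convex constraints.

## Generalizing to other levers

When transitions change, the baseline value $\Phi$ no longer cancels from the agent's comparisons. However, only its projection onto $E$ matters. We will express every discovered reward as an affine function of these $k$ unknowns. The single offer that tested an action is then replaced by a set of offers, supplied by the next lemma.

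**Lemma 3.** *Let $K\subset\mathbb R^k$ be a convex body and let $0<\delta\le M$. Let $\mathcal F$ be a nonempty family of affine functions with $|f|\le M$ on $K$. Then $\mathcal F$ has a subfamily of size at most $(36kM/\delta)^{k/2}$ whose maximum is at least $\sup_{f\in\mathcal F}f-\delta$ throughout $K$. For $k=0$ the size is $1$.*

*Proof.* The case $k=0$ is immediate. Otherwise choose coordinates in which a simplex of largest volume in $K$ has vertices $0,e_1,\dots,e_k$. Then $K\subseteq[-1,1]^k$, and every gradient lies in $[-2M,2M]^k$.

Let $F=\sup_{\mathcal F}f$. For each $\phi\in K$ choose $f_\phi\in\mathcal F$ with $f_\phi(\phi)\ge F(\phi)-\delta/3$, and put $\psi(\phi)=\phi+\nabla f_\phi/(2M)\in[-2,2]^k$. Using $\langle u,v\rangle\le\|u+v\|^2/4$, we get
$$F(\phi')-f_\phi(\phi')\le\tfrac{2\delta}3+\langle\nabla f_{\phi'}-\nabla f_\phi,\phi'-\phi\rangle\le\tfrac{2\delta}3+\tfrac M2\|\psi(\phi')-\psi(\phi)\|^2 .$$
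Cover $[-2,2]^k$ by at most $(6\sqrt{kM/\delta})^k$ cubes of side $\sqrt{2\delta/(3kM)}$. For each cube that meets $\psi(K)$, keep one $f_\phi$ with $\psi(\phi)$ in that cube. Within a cube the right side above is at most $\delta$. ∎

We also need two classical facts about the centroid $\bar\phi$ of a convex body $K\subset\mathbb R^k$.

- Every closed halfspace containing $\bar\phi$ contains at least a $1/e$ fraction of the volume of $K$ (Grünbaum 1960).
- Every affine function $u$ that is nonnegative on $K$ satisfies $\max_Ku\le(k+1)u(\bar\phi)$ (Minkowski; see Bonnesen and Fenchel 1934).

**Theorem 2.** *Let $X$ have $c$ connected components and transition rank $k$. There is a tolerance $\rho$ with $\log(1/\rho)=O(mL)$ such that, for every objective and every $\eta\le\rho$, a deterministic algorithm achieves $\mathrm{OPT}_\epsilon$ in*
$$O\Big(c\,(k+1)\,m^2L\,\big(m+(Ck^2H^3/\epsilon)^{k/2}\big)\Big)$$
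*rounds, where $C$ is an absolute constant. For a connected set of incentives this is $O(m^3L)$.*

*Proof.* We can treat each component separately and keep the best outcome, so assume $X$ is connected. Set
$$\delta=\frac{\epsilon}{24(k+1)H},\quad \alpha=6H\delta,\quad\tau=\frac{\delta}{8(k+1)},\quad\xi=\frac\tau{3H},\quad\rho=\frac{\xi}{11H^2(2H)^m},\quad M=33H^2 .$$
Note that $\eta+2H\xi\le\xi+2H\xi\le\tau\le\delta$.

*The unknowns.* Offer any $x_0\in X$, observe $\pi_0$, and let $\Phi=V_{x_0}^{\pi_0}$. Let $\phi^*$ and $K_0$ be the orthogonal projections onto $E$ of $\Phi$ and of the cube $[-2H,2H]^S$. Define $W_x^\pi$ and $W_x$ by subtracting $\Phi$ as before, and put
$$r(z)=R(z)+P_{x_0}(z)\Phi-\Phi(s),\qquad A_x(z,W,\phi)=A_x(z,W)+(P_x(z)-P_{x_0}(z))\phi .$$
Then (1) holds with $A_x(z,\cdot,\phi^*)$ in place of $A_x(z,\cdot)$. Also $|r|\le5H$, and $r=-\Delta_{x_0}$ on $\pi_0$.

We maintain a set $D\supseteq\pi_0$ and, for each $z\in D$, a known affine function $\hat r_z$ on $E$. After $j$ discoveries, $|\hat r_z(\phi^*)-r(z)|\le\xi_j$ for all $z\in D$. Initially $D=\pi_0$, $\hat r_z=-\Delta_{x_0}(z)$ and $\xi_0=0$.

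For $\pi\subseteq D$, let $\widehat W_x^\pi(\phi)$ be the solution $W$ of $\hat r_z(\phi)+A_x(z,W,\phi)=0$ for $z\in\pi$. This is the value of $\pi$ in a known MDP, which we call the *model at $\phi$*. It is affine in $\phi$, and at $\phi^*$ it is within $H\xi_j$ of $W_x^\pi$.

*Discovering a pair.* Suppose a design $y$ has received a response not contained in $D$. Measure the distance between designs by
$$\max_z\max\{|\Delta_x(z)-\Delta_{x'}(z)|,\ \|P_x(z)-P_{x'}(z)\|_1\}.$$
The set $X$ has diameter at most $2$ and lies in an affine space of dimension at most $m(k+1)$. So a maximal $\rho/2$-separated subset has at most $(9/\rho)^{m(k+1)}$ points. Since $X$ is connected, some chain through this subset joins $x_0$ to $y$ in steps of length at most $\rho$. Bisecting the chain takes $O((k+1)m^2L)$ rounds. It yields neighbors $x,x'$ with observed responses $\pi\subseteq D$ and $\pi'\not\subseteq D$.

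Pick $z\in\pi'\setminus D$. The Bellman equations give $\|V_x-V_{x'}\|_\infty\le H(\rho+2H\rho)\le3H^2\rho$, and hence $|g_x(z)-g_{x'}(z)|\le9H^2\rho$. Thus $0\le g_x(z)\le\eta+9H^2\rho$. Add $z$ to $D$ with
$$\hat r_z(\phi)=-A_x(z,\widehat W_x^\pi(\phi),\phi).$$
By (1), its error at $\phi^*$ is at most $g_x(z)+\eta+2H\xi_j$. We may therefore take $\xi_{j+1}=2H\xi_j+11H^2\rho$. There are fewer than $m$ discoveries, so $\xi_j\le\xi$ throughout.

*Phases and cuts.* A *phase* is the time between discoveries. Any response not contained in $D$ triggers a discovery and starts a new phase, so below we consider only responses in $D$. A phase starts with $K=K_1$, where
$$K_1=\{\phi\in K_0:|\hat r_z(\phi)|\le6H\text{ for all }z\in D\}.$$
This is a convex body in $E$ containing $\phi^*$, because the added constraints are strict at $\phi^*$. On $K_1$, model rewards are at most $6H+1+4H\le11H$ in absolute value. So model values are bounded by $11H^2$, and model appeals and gaps by $M$.

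Call an affine function $h$ a *cut* if:

- $|h|\le2M$ on $K_1$ and $h(\phi^*)\ge-\tau$;
- $h\le0$ at the centroid of $K$, and $\max_Kh\ge\delta$.

Applying the cut replaces $K$ by $K\cap\{h\ge-2\tau\}$. If we contract the new body by the factor $\delta/(\delta+2\tau)$ toward a maximizer of $h$, it lands in $K\cap\{h\ge0\}$. By Grünbaum's theorem, the cut therefore multiplies the volume by at most $(1+2\tau/\delta)^k(1-1/e)<0.82$.

The small copy $K^\circ=\phi^*+\frac\tau{4M}(K_1-\phi^*)$ survives every cut. Hence a phase has $O(kL)$ cuts. When $k=0$ no cut exists. Each phase has two stages.

*Stage 1: certifying a forecast.* For each $x\in X$, let $\sigma_x\subseteq D$ be an optimal policy in the model at the centroid of $K$. Put
$$f_{x,z}(\phi)=A_x(z,\widehat W_x^{\sigma_x}(\phi),\phi).$$
For each $z\in Z$, apply Lemma 3 to $\{f_{x,z}:x\in X\}$ on $K$, and offer the selected designs.

Given a response $\pi$ to a selected $x$, consider for each state $s$ the function $h=\widehat W_x^\pi(\cdot)(s)-\widehat W_x^{\sigma_x}(\cdot)(s)$. It is nonpositive at the centroid, and $h(\phi^*)\ge-\eta-2H\xi\ge-\tau$. If $\max_Kh\ge\delta$, then $h$ is a cut. We apply it and restart Stage 1.

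Suppose no cut is found. Then every selected $x$ satisfies $W_x^{\sigma_x}\ge W_x-\delta-\tau\ge W_x-2\delta$, so that $r(z)+A_x(z,W_x^{\sigma_x},\phi^*)\le2\delta$ for all $z$. For every design, this appeal is within $2H\xi\le\delta$ of $f_{x,z}(\phi^*)$. Lemma 3 now gives
$$r(z)+A_y(z,W_y^{\sigma_y},\phi^*)\le5\delta\qquad\text{for all }y\in X,\ z\in Z.$$
By Lemma 1(b), $0\le W_y-W_y^{\sigma_y}\le5H\delta$. The known affine functions $\hat g_{y,z}=-\hat r_z-f_{y,z}$ therefore satisfy
$$|\hat g_{y,z}(\phi^*)-g_y(z)|\le\xi+2H\xi+5H\delta\le\alpha\qquad\text{for all }y\in X,\ z\in D.\tag{5}$$

*Stage 2: choosing the design.* Keep the functions $\hat g_{y,z}$ fixed, and intersect $K$ with all the halfspaces $\hat g_{y,z}\ge-2\alpha$. By (5), $\hat g_{y,z}(\phi^*)\ge-\alpha$, so $K^\circ$ survives.

Let $\bar\phi$ be the centroid of the current $K$. Let $\widehat B(y)$ be the set of policies in $D$ all of whose pairs satisfy $\hat g_{y,z}(\bar\phi)\le2\alpha$. It contains $\sigma_y$, on which these functions vanish. For a pair of any policy in $\widehat B(y)$, apply Minkowski's inequality to $\hat g_{y,z}+2\alpha$. With (5), this gives
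$$g_y(z)\le\hat g_{y,z}(\phi^*)+\alpha\le4(k+1)\alpha=\epsilon .$$
Thus $\widehat B(y)\subseteq B_\epsilon(y)$.

Offer an $x$ that maximizes $\min_{\sigma\in\widehat B(x)}U(x,\sigma)$. If the response lies in $\widehat B(x)$, it achieves $\mathrm{OPT}_\epsilon$ and we stop. Otherwise it contains a pair $z$ with $\hat g_{x,z}(\bar\phi)>2\alpha$, whereas $\hat g_{x,z}(\phi^*)\le\eta+\alpha$ by (5). Then $h=\hat g_{x,z}(\bar\phi)-\hat g_{x,z}$ vanishes at $\bar\phi$ and has $h(\phi^*)\ge\alpha-\eta\ge\delta$, so it is a cut. We apply it, recompute $\bar\phi$ and $\widehat B$, and make a new offer.

*Counting rounds.* There are at most $m$ phases. Each has at most one discovery and $O((k+1)L)$ passes through either stage. A pass makes at most $m(36kM/\delta)^{k/2}\le m(Ck^2H^3/\epsilon)^{k/2}$ offers. ∎

Because both theorems tolerate imperfect planning, they extend to an agent who anticipates the effect of its responses. We use the device of delayed reaction (Amin, Rostamizadeh, and Syed 2013; Haghtalab et al. 2022).

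**Corollary 1.** *Suppose the agent's payoff in a round is $\sum_s\nu(s)V_x^\pi(s)$, where $\nu$ is a distribution with all entries at least $\nu_0>0$. Suppose it discounts rounds by $\beta<1$ and plays optimally against an algorithm to which the interested party has committed. Then Theorems 1 and 2 hold with the number of rounds multiplied by*
$$n=\Big\lceil\frac1{1-\beta}\ln\frac{4H}{\nu_0\eta(1-\beta)}\Big\rceil,$$
*where $\eta$ is the tolerance of the respective theorem.*

*Proof.* Repeat each offer $n$ times and use only the first response. Suppose that response is more than $\eta$ from optimal in some state. Replacing it by an optimal policy gains more than $\nu_0\eta$ at once. The next $n-1$ offers are unaffected, and the later loss is at most $4H\beta^n/(1-\beta)\le\nu_0\eta$. This contradicts optimal play. ∎

## Limits of indirect elicitation

The following bounds use state-action rewards, an exact planner and $\gamma=1/2$. They hold for randomized algorithms that achieve $\mathrm{OPT}_\epsilon$ with probability at least $1/2$. In each proof we draw $R$ at random, so it is enough to consider deterministic algorithms. The *sink* is an absorbing state with reward zero.

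**Theorem 3.** *For large $m$ and $\epsilon\le1/m^2$, inducing one target policy with a convex, star-shaped set of incentives can require $\Omega(m\log(1/\epsilon)/\log m)$ rounds.*

*Proof.* Take one state with actions $0,\dots,n$, where $n=m-2$, all leading to the sink. The target is action $0$, which has reward $0$. A design imposes nonnegative fines $x_a$ on the actions $a\ge1$, with total at most $1$. Let $I=\lfloor1/(2\epsilon)\rfloor$. Draw nonnegative integers $i_1,\dots,i_n$ with sum $I$ uniformly, and set $R(a)=2\epsilon(i_a-1)$. There are at least $(I/n)^{n-1}$ instances. In each, the fines $2\epsilon i_a$ induce the target with slack $2\epsilon$.

A fixed design succeeds only if $i_a\le j_a:=1+\lfloor x_a/(2\epsilon)\rfloor$ for every $a$. The differences $j_a-i_a$ are then nonnegative with sum at most $n$. So the design succeeds on at most $\binom{2n}{n}\le4^n$ instances. An algorithm with $t$ rounds offers at most $(n+1)^t$ designs across all instances. Hence $(n+1)^t4^n\ge\frac12(I/n)^{n-1}$, which gives the bound. ∎

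**Theorem 4.** *Let $k,b\ge0$ be integers, and let $\epsilon<1/(16(b+1))$. There is an instance with $m=2k+2b+3$, transition rank $k$ and $c=2^b$ convex components that requires at least $\frac12\,c\,(69\epsilon)^{-k/2}$ rounds.*

*Proof.* At the start state the agent chooses *out*, which leads to the sink with reward $0$, or *in*. The objective is that it choose *in*. A design consists of
$$v\in\{0,1\}^b,\qquad w\in[-1,1]^k,\qquad 0\le y\le\frac{k-\|w\|^2}{8k},$$
where $y$ is a payment for *in*. This action leads to each of $b$ switch states with probability $1/(2b)$, and to prize states $j^+$ and $j^-$ with probabilities $(1\pm w_j)/(4k)$, for $j\le k$. All other actions lead to the sink. If $b$ or $k$ is zero, that half of the probability goes to the sink and the corresponding terms are read as zero. Switch $i$ has actions $0$ and $1$, and the design fines action $1-v_i$ by $1$. The rank and components are as stated.

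Draw $\zeta\in\{0,1\}^b$ and $\phi\in[-1,1]^k$ uniformly. At switch $i$, action $\zeta_i$ has reward $0$ and the other has reward $-1/2$. The single action at $j^\pm$ has reward $\pm\phi_j$. The reward of *in* is $2\epsilon-(k+\|\phi\|^2)/(8k)$.

The agent always plays $v_i$ at switch $i$. The value of *in* is at most
$$2\epsilon-\frac{\|w-\phi\|^2}{8k}-\frac{|\{i:v_i\ne\zeta_i\}|}{8b},$$
with equality at the largest payment. Taking $w=\phi$ and $v=\zeta$ induces *in* with slack $2\epsilon$. Conversely, success requires $v=\zeta$ and $\|w-\phi\|\le4\sqrt{k\epsilon}$.

The unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. A fixed design therefore succeeds with probability at most $2^{-b}(8\pi e\epsilon)^{k/2}\le2^{-b}(69\epsilon)^{k/2}$. Until the first success, each response is determined by the design alone, so the algorithm follows a fixed sequence of offers. A union bound finishes the proof. ∎

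With $b=0$, the admissible set is convex and the objective is a single target policy. Logarithmic convergence therefore fails for transition changes even in that setting. With $k=0$, the fines act exactly as removals of actions, so that lever can take exponentially many rounds. By Theorem 1, permission to scale those fines down would bring the number to nearly linear.

**Theorem 5.** *Suppose the interested party observes only trajectories from the start state. Then there is an instance with a convex, star-shaped set of incentives and $\epsilon=1/20$ that requires $2^{\Omega(m)}$ rounds.*

*Proof.* Use the states, transitions and objective above with $k=0$. Give reward $0$ to action $\zeta_i$ at switch $i$, reward $-1$ to the other action, and reward $-3/16$ to *in*. A design pays nonnegative amounts $x_{i,0}$ and $x_{i,1}$ at each switch, with $x_{i,0}+x_{i,1}\le1$.

The value of *in* is $\frac1{4b}\sum_ix_{i,\zeta_i}-\frac3{16}$, which can be made $1/16>\epsilon$. For a fixed design, the terms $x_{i,\zeta_i}$ are independent, lie in $[0,1]$ and have mean at most $1/2$. By Hoeffding's inequality the agent enters with probability at most $e^{-b/8}$. Until it enters, every observed trajectory is the same. So at least $\frac12e^{b/8}$ rounds are needed. ∎

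## Conclusions

Fast indirect elicitation does not depend on convexity or on the objective. Incentives that can be scaled down let an interested party match an informed designer in a nearly linear number of rounds at a fixed discount factor, using only admissible experiments. For other levers, the worst-case cost is set by the number of components of the admissible set and by the $k$ coordinates of the agent's baseline value that transition changes bring into play.

Two questions remain. We do not know whether the factor $\min\{m,HL\}$ in Theorem 1 can be made logarithmic in the horizon. We also do not know whether the exponentially small planning tolerance in Theorem 2 is needed for general connected sets.
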